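# The Approximability of Packing Directed and Priority Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheriyan and Salavatipour showed that element-disjoint Steiner trees in an undirected graph can be packed within a factor $O(\log n)$ of the optimum. For digraphs, and for undirected graphs with priorities, they left a gap between hardness $n^{1/3-\epsilon}$ and a guarantee of $n^{1/2+\epsilon}$. We show that the correct exponent is $1/2$, unless P = NP. It is NP-hard to distinguish digraphs with $n^{1/2-\epsilon}$ element-disjoint Steiner trees from digraphs that do not have two. This holds even when every arc joins a terminal and a Steiner node, and for such digraphs we give a randomized $O(\sqrt{n\log n})$-approximation algorithm. For undirected graphs with priorities we determine the exponent for every fixed capacity: if each Steiner node may lie in $c$ trees, it is $1/(c+1)$.

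**Key words:** Packing, Steiner trees, element-disjoint, directed graphs, hardness of approximation

## 1. INTRODUCTION

Let $G=(V,E)$ be a graph or digraph with $n$ nodes and $m$ edges, and let $T\subseteq V$ be a set of at least two *terminals*, one of which is the *root* $r$. The other nodes are *Steiner nodes*. An *element* is an edge or a Steiner node. We assume that no edge joins two terminals; such edges are subdivided beforehand, and $n$ counts the new nodes. Degrees in a digraph count both entering and leaving arcs.

A *Steiner tree* of a digraph is an arborescence that is directed away from $r$ and contains $T$. In the notation of [Cheriyan and Salavatipour 2006; 2007], **IDV** asks for a largest set of element-disjoint Steiner trees, and **IDE** asks for a largest set of arc-disjoint ones. **IUV** and **IUE** are the undirected counterparts. An instance is *bipartite* if no edge joins two Steiner nodes. It is *$k$-element connected* if every terminal other than $r$ can be reached from $r$ by $k$ element-disjoint paths.

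We also study undirected graphs in which every edge and every non-root terminal has an integer *priority* [Charikar et al. 2004]. A path from $r$ to a terminal $z$ is *admissible* if no edge on it has smaller priority than $z$. A *priority tree* is a Steiner tree whose paths from $r$ to the terminals are all admissible. Packing such trees gives *priority* **IUV** and *priority* **IUE**.

Each of these problems has a version with *capacity $c$*. Here each element (for **IDE** and **IUE**, each edge) may lie in $c$ trees, and trees may be repeated. The capacity is one unless stated otherwise.

Without directions or priorities, connectivity determines the optimum up to a small factor. Lau [2004] proved this for **IUE** with a constant factor. Cheriyan and Salavatipour [2007] proved it for **IUV** with the optimal factor $O(\log n)$, by reducing to bipartite graphs and coloring the Steiner nodes at random.

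One might expect the bipartite part of their theorem to extend to digraphs. If every Steiner node has one entering and one leaving arc, then the optimum equals the connectivity, by the branching theorem of Edmonds [1973]. Moreover, the cut relaxation of the minimum-cost Steiner tree problem has logarithmic integrality ratio in bipartite digraphs [Friggstad et al. 2016], so fractional packing loses only a logarithm there.

The closest earlier work is [Cheriyan and Salavatipour 2006]. It shows that **IDE** is NP-hard to approximate within $m^{1/3-\epsilon}$ and gives a guarantee of $O(m^{1/2+\epsilon})$, with analogous bounds in $n$ for **IDV** and priority **IUV**. The exponent $1/3$ is still the one recorded in the survey [Sun 2022], and it appears again in the hardness result of Yu and Sun [2025] for pendant Steiner trees.

We close these three gaps, and show that the logarithmic guarantee fails badly in bipartite digraphs.

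**THEOREM 1.1.** *Fix $\epsilon>0$.*

*(a) It is NP-hard to distinguish digraphs with at least $\max\{n^{1/2-\epsilon},m^{1/2-\epsilon},|T|^{1-\epsilon}\}$ element-disjoint Steiner trees from digraphs without two arc-disjoint Steiner trees. This holds even if every Steiner node has degree at most three.*

*(b) It is NP-hard to distinguish bipartite digraphs with at least $n^{1/2-\epsilon}$ element-disjoint Steiner trees from those without two. If the Steiner nodes must also have degree at most three, this holds with $n^{1/3-\epsilon}$.*

*(c) For every $k$ there is a $k$-element connected bipartite digraph with $O(k^2)$ nodes that has a fractional packing of value $k/2$, but does not have two element-disjoint Steiner trees.*

**THEOREM 1.2.** *Fix $\epsilon>0$ and an integer $c\ge1$. For priority **IUV** with capacity $c$, it is NP-hard to distinguish optimum at least $n^{1/(c+1)-\epsilon}$ from optimum at most $c$. This holds with only $c+1$ priorities and with Steiner nodes of degree at most three. The same is true of priority **IUE**, with $m$ in place of $n$.*

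For comparison, packing integer programs have the same threshold exponent $1/(c+1)$ [Chekuri and Khanna 2004]. For directed disjoint paths with congestion $c$, Chuzhoy et al. [2007] proved hardness $n^{\Omega(1/c)}$. Both of those problems pack objects with many different specifications, whereas all our trees have the same root and the same terminals.

The following guarantees match these lower bounds, apart from the degree-three bound in Theorem 1.1(b). Parts (a) and (c) use standard methods and are included to establish tightness. The case $c=1$ of part (a) is essentially in [Cheriyan and Salavatipour 2006].

**THEOREM 1.3.** *There are randomized algorithms, running in expected polynomial time, with the following guarantees.*

*(a) For fixed $c$ and $\epsilon>0$, an $O(n^{1/(c+1)+\epsilon})$-approximation for **IDV** and priority **IUV** with capacity $c$, and an $O(m^{1/(c+1)+\epsilon})$-approximation for the two edge versions.*

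*(b) In a $k$-element connected bipartite digraph, $\Omega(k^2/(n\log|T|))$ element-disjoint Steiner trees. This gives an $O(\sqrt{n\log|T|})$-approximation for bipartite **IDV**.*

*(c) An $O(|T|)$-approximation for **IDV** and **IDE**.*

In particular, the connectivity that forces two element-disjoint Steiner trees in a bipartite digraph is $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$. In undirected graphs it is $O(\log n)$.

Here is the idea of the lower bounds. We make a single tree disconnect the instance. The root is joined to a terminal $t$ by $k$ long tracks. A path along a track chooses one of three colors for each vertex of a given graph. If some edge is monochromatic, the path occupies every neighbor of a terminal that tests this edge. If the coloring is proper, every testing terminal keeps $k$ free neighbors, and these can be reached by side entrances. The entrances must be useless to a path heading for $t$. In a digraph we achieve this by letting them start at $t$, and in an undirected graph by giving them low priority. With more priorities the tracks can be nested, so that $c+1$ trees are forced onto one edge.

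Encoding an assignment by a path through a chain of choices is an old device, used for paths with forbidden pairs by Gabow et al. [1976]. Obtaining a polynomial gap from many copies of an NP-hard gadget follows Guruswami et al. [2003]. Section 2 gives the construction, Sections 3 and 4 prove the lower bounds, and Section 5 gives the algorithms.

## 2. REDUCING 3-COLORING TO PACKING

Let $\Gamma$ be a graph on the vertices $1,\dots,p$, with no isolated vertex, and let $M=p+|E(\Gamma)|$. Deciding whether $\Gamma$ is 3-colorable is NP-complete [Garey and Johnson 1979]. Fix positive integers $c$ and $k$. We build an undirected instance $G_c$ from blocks, cells and rows.

A *block* is a graph on Steiner nodes with a *left end* and a *right end*, each of degree one in the block. A *cell of height $j$* consists of two blocks of height $j$, with the right end of the first identified with the left end of the second. This common node is the *exit node* of the cell. The left end of the first block is its *entry node*.

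A *row* from a node $a$ to a node $b$ is a sequence of disjoint cells placed in series. One edge joins $a$ to the left end of the first cell, one edge joins the right end of each cell to the left end of the next, and one edge joins the right end of the last cell to $b$.

Every cell is *owned* by a terminal. Blocks are defined recursively, always using fresh copies of cells and terminals.

* **Height 0.** The block is a single edge.

* **Height 1.** For each vertex $v$ of $\Gamma$, the block $B$ has four nodes $a_v,a'_v,b_v,b'_v$, two *shortcut* edges $a_va'_v$ and $b_vb'_v$, and three rows:
$$R(v,1)\text{ from }a_v\text{ to }b_v,\qquad R(v,2)\text{ from }a'_v\text{ to }b_v,\qquad R(v,3)\text{ from }a'_v\text{ to }b'_v .$$
The left end is joined to $a_1$, the node $b'_v$ is joined to $a_{v+1}$ for $v<p$, and $b'_p$ is joined to the right end. For each edge $uv$ of $\Gamma$ and each color $\gamma\in\{1,2,3\}$ there is a terminal $z(B,uv,\gamma)$. It owns $k$ cells of height 0 in $R(u,\gamma)$ and $k$ more in $R(v,\gamma)$. The rows contain no other cells, and the order of cells in a row is arbitrary.

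* **Height $j\ge2$.** The block $B$ is one row from its left end to its right end. This row has $k$ cells of height $j-1$, all owned by a terminal $z(B)$.

The edges of a block that are not shortcuts are *track edges*. They form a single path from the left end to the right end. In a block of height 1 this path runs forward through $R(v,1)$, backward through $R(v,2)$, and forward through $R(v,3)$, for each $v$ in turn.

The instance $G_c$ has the root $r$, a terminal $t$, and $k$ disjoint cells of height $c$ owned by $t$. For every cell, at every height, add an *entry edge* from $r$ to its entry node and an *exit edge* from its exit node to its owner. The priorities are as follows.

| Object | Priority |
|---|---|
| Entry edge, exit edge and owner of a cell of height $j$ | $j$ |
| Shortcut | $1$ |
| Track edge | $c$ |

Every Steiner node has degree at most three, no edge joins two terminals, and distinct cells of the same height are disjoint.

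A block of height 1 contributes $O(Mk)$ nodes and edges, and each further level multiplies this by $O(k)$. Hence, for a constant $A$ depending only on $c$,
$$n,\ m\ \le\ AMk^{c+1},\qquad\text{and}\qquad |T|\le AMk\ \text{ when }c=1. \tag{1}$$

A *traversal* of a block is a path between its ends that uses only edges of the block.

**LEMMA 2.1.** *(i) An admissible path to a terminal $z$ of priority $j$ contains a traversal of one of the two blocks of a cell owned by $z$. If $j\ge2$, it contains every track edge of that block.*

*(ii) Suppose that $\Gamma$ is not 3-colorable. For every traversal $P$ of a block $B$ of height 1, there is a terminal $z(B,uv,\gamma)$ all of whose cells lie on $P$.*

PROOF. (i) The last edge of the path is an exit edge $wz$. The preceding edge belongs to one of the two blocks that meet at $w$; call it $B$. The only edges outside $B$ that meet a non-end node of $B$ are entry and exit edges of cells of height less than $j$, and the path cannot use them. So, traced backward from $w$, the path stays in $B$ until it reaches the other end. If $j\ge2$, it cannot use shortcuts either, and it must follow the whole track of $B$.

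(ii) The traversal passes from $a_v$ to $b'_v$ for every $v$. Within $B$, the three rows of $v$ are the only connections between $\{a_v,a'_v\}$ and $\{b_v,b'_v\}$, and their inner nodes have degree two. Thus $P$ contains a whole row $R(v,\chi(v))$ for some color $\chi(v)$. The coloring $\chi$ is not proper, so $\chi(u)=\chi(v)=\gamma$ for some edge $uv$. All cells owned by $z(B,uv,\gamma)$ lie in $R(u,\gamma)$ or $R(v,\gamma)$. $\square$

For the other direction, suppose that $\chi$ is a proper 3-coloring of $\Gamma$. For each terminal $z\ne r$, select $k$ of its cells and number them $1,\dots,k$. If $z$ has positive priority, select all its cells. If $z=z(B,uv,\gamma)$, then one of $u,v$, say $u$, has a color other than $\gamma$; select the $k$ cells of $z$ in $R(u,\gamma)$.

Let $P_i(z)$ consist of the entry edge of the $i$th selected cell, a traversal of its first block, and its exit edge. If the height is not 1, the traversal is the track. If the height is 1, it passes from $a_v$ to $b'_v$ using the row $R(v,\chi(v))$ and one or two shortcuts, for each $v$.

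**LEMMA 2.2.** *The paths $P_i(z)$ are admissible, and every element lies on at most $c$ of them.*

PROOF. Admissibility follows from the table of priorities. For a fixed $j\in\{0,\dots,c\}$, the paths to terminals of priority $j$ use distinct cells of height $j$, so they are element-disjoint. A path to a terminal of priority 0 uses a cell in a row $R(u,\gamma)$ with $\gamma\ne\chi(u)$. The paths to terminals of priority 1 avoid all such cells. Hence priorities 0 and 1 together use an element at most once, and each of the other $c-1$ priorities uses it at most once. $\square$

## 3. PRIORITY **IUV** AND PRIORITY **IUE**

We first note that admissible paths can be combined into a tree.

**LEMMA 3.1.** *A subgraph with an admissible path to every non-root terminal contains a priority tree.*

PROOF. Start with the tree $\{r\}$ and take the terminals in order of nonincreasing priority. For a terminal $z$, follow its admissible path backward until it first meets the current tree, and add that subpath. Every edge of the resulting tree has priority at least that of $z$, so the tree path to $z$ is admissible. $\square$

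PROOF OF THEOREM 1.2. Suppose that $\Gamma$ is 3-colorable. For each $i$, the union of the paths $P_i(z)$ contains a priority tree. By Lemma 2.2, these $k$ trees use every element at most $c$ times.

Suppose that $\Gamma$ is not 3-colorable, and let $F_0,\dots,F_c$ be any priority trees. We find an edge common to all of them. Apply Lemma 2.1(i) to the path to $t$ in $F_c$. This gives a block $B_c$ of height $c$ traversed by $F_c$. For $j=c,\dots,2$, apply the same lemma to the path to $z(B_j)$ in $F_{j-1}$. This gives a block $B_{j-1}\subseteq B_j$ of height $j-1$ traversed by $F_{j-1}$. For $j\ge2$, the tree $F_j$ contains every track edge of $B_j$, and hence every track edge of $B_1$.

By Lemma 2.1(ii), $F_1$ contains all cells of some terminal $z=z(B_1,uv,\gamma)$. The path to $z$ in $F_0$ uses an edge $e$ of one of these cells. Since $e$ is a track edge of $B_1$, it lies in all $c+1$ trees. So the optimum is at most $c$, for both the node version and the edge version.

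Finally, take $k=(AM)^{\lceil1/\epsilon\rceil}$, with $A$ an integer. The construction has polynomial size, and (1) gives $n,m\le k^{c+1+\epsilon}$. Therefore $k\ge\max\{n,m\}^{1/(c+1)-\epsilon}$. $\square$

The priorities can be replaced by a single bound on delay.

**COROLLARY 3.2.** *The hardness in Theorem 1.2 also holds for undirected graphs with nonnegative edge lengths and no priorities, if every terminal must be within a given common distance of $r$ in every tree.*

PROOF. Put $\Lambda=(2p+1)c$, and let $\beta_0=\Lambda$, $\beta_1=\Lambda-1$, and $\beta_j=c-j$ for $2\le j\le c$. Give track edges length 0 and shortcuts length $c$. For a cell of height $j$, give the entry edge length $c-j$ if $j\ge1$ and length $\Lambda$ if $j=0$, and give the exit edge length $3\Lambda-\beta_j$. The distance bound is $3\Lambda$.

Each path $P_i(z)$ meets this bound, because a traversal of height 1 uses at most $2p$ shortcuts. So a shortest-path tree of $\bigcup_zP_i(z)$ meets it too.

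Conversely, consider a path of length at most $3\Lambda$ from $r$ to a terminal of priority $j$. Exit edges have length at least $2\Lambda$, so its last edge is its only exit edge. The rest has length at most $\beta_j$. Hence its entry edge belongs to a cell of height at least $j$, and it has no shortcut if $j\ge2$. The path is therefore admissible, and the proof of Theorem 1.2 applies. $\square$

## 4. **IDV**, **IDE** AND BIPARTITE **IDV**

We obtain a digraph $D$ from $G_1$ by discarding the priorities and directing the edges as follows.

* Each row $R(v,\gamma)$ is directed from its end in $\{a_v,a'_v\}$ to its end in $\{b_v,b'_v\}$.
* The shortcuts become $a_v\to a'_v$ and $b_v\to b'_v$. The remaining track edges are directed from left to right.
* Entry edges point to the entry node, and exit edges point to the owner.

We then make one change: *the entry arc of every cell of height 0 starts at $t$ instead of $r$.*

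PROOF OF THEOREM 1.1. (a) Suppose that $\Gamma$ is 3-colorable. Each $P_i(t)$ is a directed path from $r$ to $t$ in $D$. For $z\neq t$, each $P_i(z)$ becomes a directed path from $t$ to $z$. For each $i$ these paths form a Steiner tree. By Lemma 2.2 with $c=1$, the $k$ trees are element-disjoint.

Suppose that $\Gamma$ is not 3-colorable, and consider the path $P$ from $r$ to $t$ in any Steiner tree. It uses no arc leaving $t$. It visits no terminal $z(B,uv,\gamma)$, because no arc leaves such a terminal. Hence it contains a traversal of a block of height 1. By Lemma 2.1(ii), it contains all cells of some terminal $z$.

Any other Steiner tree must reach $z$ through the exit node of one of these cells. That node has only one entering arc, and this arc lies on $P$. So there are no two arc-disjoint Steiner trees.

With $k=(AM)^{\lceil1/\epsilon\rceil}$, inequality (1) gives $n,m\le k^{2+\epsilon}$ and $|T|\le k^{1+\epsilon}$. This proves (a).

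(b) Subdivide every arc of $D$ that joins two Steiner nodes by a new terminal. Add Steiner nodes $y_1,\dots,y_k$, each with an arc from $t$ and an arc to every new terminal. The resulting digraph $D'$ is bipartite and has $O(Mk^2)$ nodes.

If $\Gamma$ is 3-colorable, the $i$th tree above uses $y_i$ to reach the new terminals it does not already contain. This gives $k$ element-disjoint trees. If $\Gamma$ is not 3-colorable, a path from $r$ to $t$ cannot use any $y_i$. As in (a), it contains every in-neighbor of some terminal $z$, so there are no two element-disjoint trees.

For degree three, omit the nodes $y_i$ and join $t$ to each new terminal by $k$ private paths of length two. The same argument applies, and there are $O(Mk^3)$ nodes. In both cases, choosing $k$ to be a sufficiently large fixed power of $M$ gives the stated exponent.

(c) Take $D'$ with $\Gamma=K_4$. It has $O(k^2)$ nodes and, by (b), no two element-disjoint Steiner trees.

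There are $k$ element-disjoint paths from $r$ to $t$, and they extend through the nodes $y_i$ to any new terminal. To reach $z(B,uv,\gamma)$, choose these paths to avoid the row $R(u,\gamma)$, and continue through the $k$ cells that this terminal owns in that row. Thus $D'$ is $k$-element connected.

Finally, form $k$ Steiner trees as in (b), using an arbitrary coloring and any $k$ cells of each terminal. Every element is used at most twice. Giving each tree weight $1/2$ yields a fractional packing of value $k/2$. $\square$

The random coloring in [Cheriyan and Salavatipour 2007] was inspired by work on the domatic number [Feige et al. 2002]. Our construction also applies to its connected, directed version. Call $S\subseteq V-r$ a *rooted dominating set* if every node can be reached from $r$ by a directed path whose inner nodes lie in $S$.

**COROLLARY 4.1.** *For every fixed $\epsilon>0$, it is NP-hard to distinguish digraphs with $n^{1/2-\epsilon}$ disjoint rooted dominating sets from digraphs without two.*

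PROOF. Let $w_1,\dots,w_k$ be the exit nodes of the cells owned by $t$ in $D$. Delete $t$, and add arcs from each $w_i$ to all other Steiner nodes. If $\Gamma$ is 3-colorable, the Steiner nodes of the $k$ trees in (a) form $k$ disjoint rooted dominating sets.

Otherwise, let $S$ be a rooted dominating set. Follow a path through $S$ from $r$ toward $w_1$, stopping at the first $w_i$. This path traverses a block of height 1, so $S$ contains every in-neighbor of some $z(B,uv,\gamma)$. Every other rooted dominating set must contain one of these nodes. $\square$

## 5. APPROXIMATION GUARANTEES

We begin with bipartite digraphs. Theorem 1.1(c) rules out the random coloring of [Cheriyan and Salavatipour 2007]. However, their analysis by rounds can be adapted to find one tree with few Steiner nodes. The resulting logarithmic bound is of the kind proved for minimum-cost trees by Friggstad et al. [2016]; we give a direct proof.

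**LEMMA 5.1.** *Let $R=\lceil3\ln(4|T|)\rceil$. In a $k$-element connected bipartite digraph with at most $n$ nodes, a Steiner tree with at most $8Rn/k$ Steiner nodes can be found in expected polynomial time.*

PROOF. Delete all arcs entering $r$. We grow a set $F$ of Steiner nodes, initially empty, and consider reachability in the subgraph induced by $T\cup F$. A *source* is a maximal set of mutually reachable terminals that is not reachable from any other terminal. The set $\{r\}$ is a source. If it is the only one, then $T\cup F$ contains a Steiner tree.

Let $S_1,\dots,S_d$ be the other sources at the start of a round. Let $U_j$ be the set of terminals reachable from $S_j$ and from no other source. The sets $U_j$ are disjoint and do not contain $r$.

For each $j$, take $k$ element-disjoint paths from $r$ to a terminal of $S_j$. On each path, consider the last Steiner node with an in-neighbor outside $U_j$. Such a node exists, since the first Steiner node has in-neighbor $r$. Call it a *lead*, and call the subpath starting there a *link*. All other Steiner nodes on this link have all their in-neighbors in $U_j$. Consequently, over all $j$, a Steiner node is a non-lead node of at most one link.

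Mark every Steiner node independently with probability $1/k$. Add to $F$ the Steiner nodes of every link whose lead is marked. The expected number of nodes added is at most $2n/k$.

Call $S_j$ *successful* if one of its $k$ leads is marked. This has probability at least $1-e^{-1}$. A successful source becomes reachable from a terminal outside $U_j$, and hence from another old source. Every new source contains an old source, and if it contains a successful one, it contains at least two. So if $s$ sources are successful, at most $d-s/2$ sources other than $\{r\}$ remain. Their expected number is at most
$$\frac{1+e^{-1}}2\,d\ \le\ 0.7\,d .$$

After $R$ rounds, the expected number of such sources is at most $0.7^R|T|\le1/4$, and $\mathrm E|F|\le2Rn/k$. By Markov's inequality, with probability at least $1/2$ the root is the only source and $|F|\le8Rn/k$. We repeat until this happens. $\square$

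PROOF OF THEOREM 1.3. (b) Repeatedly find a tree by Lemma 5.1, with $\lceil k/2\rceil$ in place of $k$, and delete its Steiner nodes. Each deletion lowers the element connectivity by at most $16Rn/k$. We can continue while the connectivity is at least $k/2$, so we obtain at least $\max\{1,\,k^2/(32Rn)\}$ trees. If $k$ is the exact element connectivity, the optimum is at most $k$. The approximation ratio is then at most
$$\min\{k,\ 32Rn/k\}\le\sqrt{32Rn}.$$

(a) We use two published results.

* For every fixed $\epsilon>0$, the minimum-cost directed Steiner tree problem has a polynomial-time $O(|T|^\epsilon)$-approximation [Charikar et al. 1999].
* A polynomial-time $\alpha$-approximation for a minimum-weight tree, under arbitrary nonnegative weights, yields a polynomial-time $\alpha$-approximation for fractional packing with polynomially many trees in its support [Jain et al. 2003, Theorem 4.1]; see also [Carr and Vempala 2002]. This argument accesses the trees only through the minimization algorithm, so it applies to directed and priority trees.

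In a digraph, the weight of a Steiner node can be moved to its entering arcs. For priorities, make a node $(v,j)$ for each node $v$ and each priority value $j$. An edge $uv$ of priority at least $j$ gives arcs in both directions between $(u,j)$ and $(v,j)$. Each such arc costs the weight of the edge plus the weight of its head. Add arcs of cost zero from $(v,j)$ to $(v,j')$ for $j'<j$. Put the root in the highest layer and each terminal in the layer of its priority.

A minimal priority tree gives a directed Steiner tree of no greater cost: put each edge in the layer of the largest terminal priority below it. Conversely, a directed Steiner tree projects to a subgraph with admissible paths, and Lemma 3.1 applies. So in all four problems we can take $\alpha=O(|T|^\epsilon)$.

Let $N$ be the number of Steiner nodes in the node versions, and the number of edges in the edge versions. Only these $N$ items need constraints, since no edge joins two terminals. Compute an $\alpha$-approximate fractional packing with unit capacities, of value $\varphi$. The integral optimum with capacity $c$ is at most $c\alpha\varphi$.

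Following Raghavan and Thompson [1987], draw $q=\lfloor\varphi/N^{1/(c+1)}\rfloor$ trees independently, with probabilities proportional to their weights. A given item lies in a drawn tree with probability at most $1/\varphi$. So the probability that some item lies in $c+1$ of them is at most
$$N\binom q{c+1}\varphi^{-(c+1)}\le\frac1{(c+1)!}\le\frac12 .$$
Repeat until the capacities are respected. If $q=0$, output any one tree. In either case we have at least $\varphi/(2N^{1/(c+1)})$ trees, and the ratio is at most $2c\alpha N^{1/(c+1)}$.

(c) Let $k$ be the element connectivity, or the arc connectivity from the root to the terminals in the case of **IDE**. Put $q=\lfloor k/(|T|-1)\rfloor$. Every cut separating $r$ from some terminal has capacity at least $k$. Hence one maximum flow gives $q$ paths to each non-root terminal, all mutually disjoint in the required sense. Group them into $q$ Steiner trees, or output one tree if $q=0$. Since the optimum is at most $k$, the ratio is $O(|T|)$. $\square$

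## 6. CONCLUDING REMARKS

The exponents for **IDV**, **IDE** and bipartite **IDV** are now determined at capacity one, and those for priority trees at every fixed capacity.

We have not determined the exponent for digraphs with capacity $c\ge2$; there we have only the upper bound of Theorem 1.3(a). The nested construction does not transfer directly. If the inner entrances start at an intermediate terminal, a path can reach that terminal early and use them to skip the rest of its track.

Capacity two may make a large difference in digraphs. Consider a $k$-element connected bipartite digraph whose Steiner nodes have degree at most three. Replace each Steiner node by the at most two arcs that pass through it. Edmonds' theorem then gives $k$ trees with capacity two, although the problem with capacity one is hard to approximate within $n^{1/3-\epsilon}$. We do not know whether every $k$-element connected bipartite digraph has $k/(\log n)^{O(1)}$ Steiner trees with capacity two.
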